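# Black Box Probabilistic Numerics with Learned Parameters: Exact Orders and Limiting Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

*Black box probabilistic numerics* (BBPN) extrapolates the output of a numerical method of order $\alpha$ using a Gaussian process. Its known convergence rates assume a given length-scale and a given order, whereas in practice the model is fitted by maximum likelihood. This paper determines the exact order for fixed parameters and then analyses the fitted method. With $n$ runs and a Matérn kernel of non-integer smoothness $\nu$, the fixed-parameter order is $\alpha+\min\{n-1,\ \nu+\operatorname{dist}(\nu,\mathbb Z)\}$. Under maximum likelihood there is a sharp threshold on $n$, which for $\nu=m-\frac12$ reads $n\ge m^2+2$. Above it, (1) BBPN satisfies a non-asymptotic oracle inequality that removes $\lceil\nu\rceil$ terms of the error expansion, (2) it attains order $\alpha+\lceil\nu\rceil$ even when $\alpha$ is learned, and (3) for non-degenerate expansions, the ratio of the error to the posterior standard deviation converges to an explicit constant. With a Gaussian kernel and learned $\alpha$, the order is at least $\alpha+n-2$.

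## 1 Introduction

Probabilistic numerical methods return a distribution over a quantity of interest, whose spread is meant to reflect the numerical error. Teymur et al. [1] showed how to obtain such a distribution from any convergent numerical method. The method is run at several resolutions, a Gaussian process (GP) is fitted to the outputs, and the GP is evaluated at resolution zero. They called this BBPN and proved that two runs raise the order of convergence by up to one.

That theorem holds the covariance parameters fixed as the resolution is refined. The algorithm in [1] instead maximises the likelihood over two amplitudes, a length-scale and sometimes the order itself. The difference matters, because the fitted length-scale can diverge. This changes both the rate of convergence and the width of the credible intervals.

This article strengthens the theorem of [1] in three ways. (1) It gives the exact order for any number of runs. For the usual Matérn kernels this is one full order above the bound of [3]. (2) It proves higher-order convergence when all parameters, including the order, are learned. (3) It identifies the limit of the *surprise*, the calibration statistic used in [1]. There are two main restrictions: the quantity of interest and the resolution are scalar, as in the theorem of [1], and the number of runs is fixed as the resolution is refined.

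Section 2 reviews earlier guarantees. Section 3 states the convergence results, Section 4 treats calibration, and Section 5 is a discussion. Proofs are in the appendices.

## 2 How Much Does Extrapolation Gain?

Let $q(h)$ be the output of a numerical method at resolution $h$, with limit $q^*$. For real $\alpha,p>0$ we say that $q$ satisfies $(E_p)$ if

$$
q(h)=q^*+h^\alpha\sum_{0\le j<p}c_jh^j+O(h^{\alpha+p})\qquad(h\to0),\tag{$E_p$}
$$

where $j$ runs over integers. When $\alpha$ is known, Richardson extrapolation [2] from $n$ runs has order $\alpha+\min\{p,n-1\}$. No procedure beats order $\alpha+p$ uniformly under $(E_p)$. Indeed, if $h_0$ is the finest resolution used, then adding $\max\{0,h_0^{\alpha+p}-h^{\alpha+p}\}$ to $q$ preserves the data and $(E_p)$, but moves $q^*$ by $h_0^{\alpha+p}$.

BBPN models $q$ by a centred GP $Q$ with covariance

$$
k_Q(h,h')=\tau^2+\sigma_0^2(hh')^a\,\psi(|h-h'|/\ell).\tag{1}
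$$

Covariances of this form also appear in [5, 6]. The result to be improved is the following.

**Proposition** (Teymur et al. [1]). *Fix $\tau,\sigma_0,\ell$ and $\gamma\in(0,1)$, and let $a=\alpha$. Suppose that $(E_1)$ holds and that $1-\psi(r)=O(r^\beta)$ for some $\beta\in(0,1]$. Given $q(h)$ and $q(\gamma h)$, the posterior mean of $Q(0)$ has error $O(h^{\alpha+\beta})$.*

The strongest later result we know for this model is due to Oates et al. [3, Theorem 2], who use a flat prior on $Q(0)$. It gives order $\alpha+k$ when $\alpha$ is an integer, the kernel is $C^{2k}$, the normalised error lies in the kernel's Hilbert space, and a fill-distance condition holds that requires about $2\alpha+4k$ runs. That paper also studies credible intervals and an estimator of the order, but its rates are for a given length-scale and order. For a Matérn kernel with $\nu=m-\frac12$ and a smooth normalised error, the comparison is as follows.

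| Result | Parameters learned | Runs | Order |
|---|---|---|---|
| [1] | none | $2$ | $\alpha+1$ |
| [3] | scale, which does not affect the mean | about $2\alpha+4(m-1)$ | $\alpha+m-1$ |
| Theorem 1 | none | $m+1$ | $\alpha+m$ |
| Theorem 3(a) | $\tau,\sigma_0,\ell$ | $\max\{m+1,3\}$ | $\alpha+m$ |
| Theorem 3(c) | $\tau,\sigma_0,\ell,a$ | $m^2+2$ | $\alpha+m$ |

The sparse method of Oates, Howey and Karvonen [4] uses a different prior. It matches Richardson's order by placing the powers of $h$ in the prior mean, and its acceleration theorem takes those powers as given.

Two earlier ideas enter our proofs. One is the graded scaling of kernel matrices in the *flat limit*, developed by Barthelmé, Usevich and co-authors [7, 8]. Lemma 6 is a version of it. The other is the observation of Karvonen and Oates [9] that constant data send the maximum likelihood length-scale to infinity. Theorem 2 rests on a quantitative form of this degeneracy for nearly polynomial data. Likelihood estimation from deterministic data with growing $n$ is studied in [10, 11, 12].

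## 3 Higher-Order Convergence

### 3.1 Notation and Setup

Fix a design $x_1>\dots>x_n>0$. The data are $y=(q(hx_i))_{i=1}^n$. A function of $x$ is identified with its vector of values on the design, and products of such vectors are entrywise. Put $\sigma=\sigma_0h^a$ and $\varepsilon=h/\ell$. The prior covariance matrix of the data is then

$$
K_{ij}=\tau^2+\sigma^2(x_ix_j)^a(\Psi_\varepsilon)_{ij},\qquad(\Psi_\varepsilon)_{ij}=\psi(\varepsilon|x_i-x_j|).
$$

Write $\hat q$ and $\mathrm{sd}$ for the posterior mean and standard deviation of $Q(0)$. As in [1], the *error* is $W=|\hat q-q^*|$ and the *surprise* is $S=W/\mathrm{sd}$.

**Kernels:** We assume that $\psi(r)=\int\cos(r\omega)\varphi(\omega)\,d\omega$ for a bounded, positive, even probability density $\varphi$, and that one of the following holds.

- For a non-integer $\nu>0$, $|\omega|^{2\nu+1}\varphi(\omega)\to c_\psi\in(0,\infty)$ as $|\omega|\to\infty$. This covers the Matérn kernel of smoothness $\nu$.
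- All moments of $\varphi$ are finite, in which case we set $\nu=\infty$. This covers the Gaussian kernel.

**Exponents:** For finite $\nu$, put $m=\lceil\nu\rceil$, $\vartheta=\nu-m+1$ and $\chi=\min\{\vartheta,1-\vartheta\}=\operatorname{dist}(\nu,\mathbb Z)$. Define

$$
\kappa=\min\{n-1,\nu+\chi\},\qquad d=n-1-m-\frac{m(m-1)}{2\vartheta}.
$$

For $\nu=\infty$, put $m=\infty$, $\kappa=n-1$ and $d=-\infty$. In both cases let

$$
e_j=\min\{j,\nu\},\qquad\bar e=\frac1{n-1}\sum_{j=0}^{n-2}e_j,\qquad s=\lceil\bar e\rceil.
$$

If $n>m$ then $(n-1)(\bar e-m+1)=\vartheta d$. If $n\le m$ then $d<0$ and $s<m$. Since $\bar e<\nu$, it follows that $s=m$ exactly when $d>0$. For $\nu=m-\frac12$ we have $\nu+\chi=m$ and $d=n-1-m^2$.

**Likelihood:** Let $I\subset(0,\infty)$ be a compact interval. The case of known order is $I=\{\alpha\}$. For $\theta=(\tau,\sigma,\varepsilon,a)\in(0,\infty)^3\times I$, put

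$$
F(\theta)=\log\det K+\mathcal Q(\theta),\qquad\mathcal Q(\theta)=y^\top K^{-1}y.
$$

For $\Delta\ge0$, we call $\theta$ a *$\Delta$-fit* if $F(\theta)\le\inf F+\Delta$. Every maximum likelihood estimate is a $0$-fit. Allowing $\Delta>0$ covers inexact optimisation and infima that are not attained. No bounds are placed on the amplitudes or the length-scale.

### 3.2 Fixed Parameters

**Theorem 1** (Exact order). *Let $n\ge2$ and $a=\alpha$, and fix $\tau,\sigma_0,\ell$. Under $(E_p)$,*

$$
W=O\big(h^{\alpha+\min\{p,\kappa\}}\big),\qquad\mathrm{sd}\asymp h^{\alpha+\min\{\nu,n-1\}}.
$$

*For all but at most $n-1$ values of $\alpha$, there is a polynomial $P$ with $P(0)\ne0$ such that $q(h)=1+h^\alpha P(h)$ has $W\asymp h^{\alpha+\kappa}$.*

For $n=2$ the gain is $\kappa=\min\{1,2\nu\}$, which recovers the result of [1] for these kernels. If $n-1>\nu$ and $p>\nu$, the theorem gives $S\to0$. Credible intervals with fixed parameters are then too wide by a power of $h$.

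### 3.3 Learned Amplitudes and Length-Scale

The next result needs no assumption on $q$ and no limit in $h$.

**Theorem 2** (Oracle inequality). *Let $n\ge3$ and $I=\{\alpha\}$. There is a constant $C$, depending only on the design, $\psi$, $\alpha$ and $\Delta$, such that for every $q$, every $h>0$ and every $\Delta$-fit,*

$$
W+\mathrm{sd}\le C\min_{\deg P<s}\ \max_{1\le i\le n}\big|q(hx_i)-q^*-(hx_i)^\alpha P(hx_i)\big|.\tag{2}
$$

*If $\inf F=-\infty$, then (2) holds in the limit along every sequence of parameters with $F\to-\infty$. For $\Delta>0$, the inequality is false with $s+1$ in place of $s$.*

Above the threshold $d>0$, maximum likelihood therefore removes $m$ terms of the expansion, although these terms are not in the prior mean.

This can improve on every fixed choice of parameters. Take the default kernel $\psi(r)=e^{-r}$ of [1] and a symmetric method, $q(h)=q^*+c_0h^\alpha+O(h^{\alpha+2})$ with $c_0\ne0$. Fixed parameters give order exactly $\alpha+1$ (Appendix B), whereas (2) gives order $\alpha+2$.

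### 3.4 Learned Order

**Theorem 3** (Rates under maximum likelihood). *Let $n\ge3$, $\alpha\in I$ and $q^*c_0\ne0$. Fix $\Delta$, and take any $\Delta$-fits along a sequence $h\to0$.*

*(a) If $I=\{\alpha\}$ and $(E_\kappa)$ holds, then $W=O(h^{\alpha+\kappa})$. If also $d<0$, the example in Theorem 1 has $W\asymp h^{\alpha+\kappa}$.*

*(b) For any $I$, if $(E_e)$ holds with $e=\min\{\nu,n-2\}$, then $W+\mathrm{sd}=O(h^{\alpha+e})$.*

*(c) For any $I$, if $d>0$ and $(E_m)$ holds, then $W+\mathrm{sd}=O(h^{\alpha+m})$.*

By the observation in Section 2, the order in (c) is the best possible under $(E_m)$, even for a procedure that knows $\alpha$. For the Gaussian kernel, (a) and (b) show that learning the order costs at most one run.

**Remark.** If the likelihood is unbounded at some $h$, there is no $\Delta$-fit. The upper bounds of Theorem 3 then hold for any $\theta$ with $\mathcal Q(\theta)=n$ and $F(\theta)\le-1/h$. The condition $\mathcal Q=n$ says that the overall scale has been optimised, as it is in [1].

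## 4 Assessment of Calibration

Let $\nu<\infty$ and suppose that, for some $p>\nu$,

$$
q(h)=q^*+h^\alpha\Big(\sum_{j<m}c_jh^j+c\,h^p+o(h^p)\Big),\qquad q^*c_0\,c_{m-1}\,c\ne0.\tag{3}
$$

The typical case is $p=m$. Define a seminorm on $\mathbb R^n$ by

$$
\|f\|_*^2=\sup_u\frac{(u^\top f)^2}{c_\psi\int\big|\sum_iu_ie^{\mathrm ix_i\xi}\big|^2|\xi|^{-2\nu-1}\,d\xi},
$$

where $u\ne0$ ranges over the vectors orthogonal to $1,x,\dots,x^{m-1}$. It comes from a semi-inner product, and it vanishes exactly on polynomials of degree less than $m$. We distinguish two cases.

- *Known order:* $I=\{\alpha\}$ and $n\ge m+2$. Let $B$ minimise $\|x^p-Bx^{-\alpha}\|_*$, and put $B'=0$.
- *Learned order:* $\alpha$ is interior to $I$ and $n\ge m+3$. Let $(B,B')$ minimise $\|x^p-Bx^{-\alpha}-B'\log x\|_*$.

In either case let $\varrho$ be the minimum value. By property (C) in Appendix A, the minimiser is unique and $\varrho>0$.

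**Theorem 4** (Limiting surprise). *Assume (3). In either case the likelihood is bounded for all small $h$, and any $\Delta_h$-fits with $\Delta_h\to0$ satisfy*

$$
S^2\longrightarrow\max\{d,0\}\,\frac{B^2\|x^{-\alpha}\|_*^2}{\varrho^2}.\tag{4}
$$

*If $d>0$, then the fitted length-scale tends to infinity and*

$$
\frac{\hat q-q^*}{h^{\alpha+p}}\to Bc,\qquad\frac{\mathrm{sd}}{h^{\alpha+p}}\to\frac{|c|\,\varrho}{\sqrt d\,\|x^{-\alpha}\|_*},\qquad\frac{a-\alpha}{h^p}\to\frac{B'c}{c_0}.
$$

The limit (4) does not depend on $q^*$ or on the coefficients in (3). It can be computed from the design, $\nu$, $\alpha$ and $p$. For known order, $B\|x^{-\alpha}\|_*^2$ is a non-trivial sum $\sum_iv_ix_i^{-\alpha}$, so $B\ne0$ for all but at most $n-1$ values of $\alpha$. Outside those values, and in the setting of the theorem, the credible interval has the same order as the error if and only if $d>0$.

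**Corollary 5** (Default kernel). *Let $\nu=\frac12$, $x_i=2^{1-i}$ and $n\ge3$. Assume (3) with known $\alpha\ge1$ and with $p\ge1$. For the fits in Theorem 4,*

$$
0<\lim_{h\to0}S^2\le\frac{7(n-2)}{2^n+2^{2-n}-5}\le2,
$$

*with equality in the middle when $\alpha=p=1$. Hence $\hat q\pm2\,\mathrm{sd}$ contains $q^*$ for all small $h$, and its width has the exact order $h^{\alpha+p}$ of the error.*

**Remark.** Learning the order preserves the rate but can destroy coverage. For the same kernel and design, with $n=4$ and $\alpha=p=1$, learning $\alpha$ gives $S^2\to4088/45$. Thus $S$ tends to about $9.5$, and $\hat q\pm2\,\mathrm{sd}$ eventually misses $q^*$.

## 5 Discussion

Parameter estimation changes the asymptotic behaviour of BBPN. With enough runs it brings the width of the credible interval down to the order of the error, and it can raise the order of convergence. For known order and the Matérn kernels with $\nu=\frac12,\frac32,\frac52$, the numbers of runs needed are $3$, $6$ and $11$. This supports the recommendation of the roughest kernel in [1].

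Some questions remain open. We have not treated integer $\nu$, vector-valued outputs, or datasets that grow as $h$ decreases. The lower bound in Theorem 1 excludes finitely many $\alpha$, and we do not claim that the exponent in Theorem 3(b) is sharp. The last remark suggests that uncertainty in a learned order should be propagated into the posterior.

# Supplementary Material

Throughout,

$$
N=n-1,\quad g=x^{-a},\quad\delta=\min\{\varepsilon,1\},\quad\eta=\sigma\delta^{e_N},\quad\bar\tau=(\tau^2+\eta^2)^{1/2},
$$

and $\langle f,f'\rangle=f^\top\Psi_\varepsilon^{-1}f'$. In Appendices A and C, implied constants depend only on the design, $\psi$, $I$ and $\Delta$. Elsewhere they may also depend on $q$ and on any fixed parameters, and $h$ is taken sufficiently small. For $n\ge3$ we often use $0<\bar e\le(N-1)/2$ and $\bar e<\nu$.

## A Gaussian Process Calculations

### A.1 Coordinates

We use a classical zero count [13, Part V, Problem 75]. If the real numbers $\beta_i$ are distinct, and the polynomials $P_i$ have degree less than $n_i$ and are not all zero, then $\sum_ix^{\beta_i}P_i(\log x)$ has fewer than $\sum_in_i$ positive zeros. It has the following consequence.

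**(C)** *Any family of at most $n$ distinct real powers of $x$ is linearly independent on the design. This remains true if one member of the family is $x^\beta\log x$, where $x^\beta$ is another member.*

Every $f\in\mathbb R^n$ therefore has two unique representations,

$$
f=\sum_{j=0}^N[f]_j\,x^j=r(a,f)+x^a\sum_{j=0}^{N-1}z_j(a,f)\,x^j.
$$

The maps $r$ and $z$ are linear in $f$ and smooth in $a$. We abbreviate $r(a)=r(a,y)$, $z_j(a)=z_j(a,y)$ and $z_{\ge l}=(z_l,\dots,z_{N-1})$. The number $r(a)$ is the Richardson extrapolant for order $a$. Property (C) also gives $[g]_N\ne0$.

### A.2 The Flat Limit

Let $\Sigma$ be the covariance matrix of $[\zeta]$ when $\zeta\sim\mathcal N(0,\Psi_\varepsilon)$. Put $D=\operatorname{diag}(\delta^{e_0},\dots,\delta^{e_N})$ and $\Pi=D\Sigma^{-1}D$, so that

$$
\langle f,f'\rangle=(D^{-1}[f])^\top\Pi\,(D^{-1}[f']).\tag{5}
$$

Split $\{0,\dots,N\}$ into $L=\{j<\nu\}$ and $U=\{j>\nu\}$. The set $U$ may be empty.

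**Lemma 6.** *As $\varepsilon\to0$, $\Pi\to\operatorname{diag}(A^{-1},\Gamma^{-1})$, where $A$ and $\Gamma$ are positive definite and indexed by $L$ and $U$. If $U\ne\emptyset$, then $\varepsilon^{-\chi}\Pi_{LU}$ converges to a matrix $Z$, and $\|f\|_*^2=[f]_U^\top\Gamma^{-1}[f]_U$. Moreover $\Sigma\asymp D^2$ as quadratic forms, uniformly over $\varepsilon>0$.*

*Proof.* Let $\lambda_j(\xi)=[e^{\mathrm i\xi x}]_j$. This function is bounded on $\mathbb R$ and equals $(\mathrm i\xi)^j/j!+O(|\xi|^{N+1})$. With $\phi_{jk}=\operatorname{Re}(\lambda_j\overline{\lambda_k})$,

$$
\Sigma_{jk}=\int\phi_{jk}(\varepsilon\omega)\varphi(\omega)\,d\omega.
$$

The function $\phi_{jk}$ is even and analytic. Hence $|\phi_{jk}(\xi)|\lesssim\min\{1,|\xi|^J\}$, where $J$ is the least even integer with $J\ge j+k$. Since $\nu$ is not an integer, $J\ne2\nu$.

If $J<2\nu$, then $\varepsilon^{-J}\Sigma_{jk}$ converges by dominated convergence. If $J>2\nu$, substitute $\xi=\varepsilon\omega$ and use $\varphi(\omega)\lesssim|\omega|^{-2\nu-1}$ for domination. This gives

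$$
\varepsilon^{-2\nu}\Sigma_{jk}\to c_\psi\int\phi_{jk}(\xi)|\xi|^{-2\nu-1}\,d\xi.
$$

In both cases $\varepsilon^{-\min\{j+k,2\nu\}}\Sigma_{jk}$ converges.

Now consider $D^{-1}\Sigma D^{-1}$. Its $LL$ block tends to the real Gram matrix $A$ of the functions $(\mathrm i\omega)^j/j!$ in $L^2(\varphi)$. Its $UU$ block tends to the real Gram matrix $\Gamma$ of the $\lambda_j$ in $L^2(c_\psi|\xi|^{-2\nu-1})$. Both families are linearly independent, so $A$ and $\Gamma$ are positive definite. For $j\in L$ and $k\in U$, the entry is $\varepsilon^{\min\{k-\nu,\nu-j\}}$ times a convergent quantity, and this exponent is at least $\chi$. Block inversion gives the claims about $\Pi$.

The functionals $[\cdot]_j$ with $j\in U$ span the annihilator of the polynomials of degree less than $m$. This gives the formula for $\|\cdot\|_*$.

Finally, $\Psi_\varepsilon$ is continuous in $\varepsilon$ and positive definite. By the Riemann–Lebesgue lemma it tends to the identity as $\varepsilon\to\infty$. Together with the limit at zero, this proves $\Sigma\asymp D^2$. ∎

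### A.3 Conditioning and Likelihood Formulae

Under the prior, the data vector is $Y=Q(0)+\sigma x^a\zeta$, where $Q(0)\sim\mathcal N(0,\tau^2)$ is independent of $\zeta$. Gaussian conditioning gives

$$
\hat q=\frac{\tau^2\bar q}{\tau^2+v},\qquad\mathrm{sd}^2=\frac{\tau^2v}{\tau^2+v},\qquad\text{where}\quad\bar q=\frac{\langle g,gy\rangle}{\langle g,g\rangle},\quad v=\frac{\sigma^2}{\langle g,g\rangle}.\tag{6}
$$

By Lemma 6 and $[g]_N\ne0$, we have $v\asymp\eta^2$.

**Lemma 7.** *Uniformly over $\theta$ and $y$,*

$$
\log\det K=2N\log(\sigma\delta^{\bar e})+2\log\bar\tau+O(1),\qquad\mathcal Q\asymp\sum_{j<N}\frac{z_j(a)^2}{\sigma^2\delta^{2e_j}}+\frac{r(a)^2}{\bar\tau^2},
$$

*and also $|\hat q-r(a)|\lesssim\eta\sqrt{\mathcal Q}$ and $\mathrm{sd}\lesssim\eta$.*

*Proof.* The coordinates of $x^a\zeta$ are $r=[\zeta]_N/[g]_N$ and $z_j=[\zeta]_j-[g]_j\,r$. Thus $(z,r)=T[\zeta]$, where $T$ differs from the identity only in its last column. Since $\delta^{e_N-e_j}\le1$, the matrix $D^{-1}TD$ and its inverse are bounded. Hence $T\Sigma T^\top\asymp D^2$.

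Adding the constant $Q(0)$ changes only $r$. The covariance of $(z,r)(a,Y)$ is therefore comparable to

$$
\operatorname{diag}\big(\sigma^2\delta^{2e_0},\dots,\sigma^2\delta^{2e_{N-1}},\bar\tau^2\big).
$$

The change of coordinates and its inverse are bounded over $a\in I$, so the first two claims follow.

Next, $V=r(a,Y)-Q(0)$ has variance $O(\eta^2)$. Put $k=\operatorname{Cov}(Y,V)$. Then $r(a)-\hat q=k^\top K^{-1}y$ and $\mathrm{sd}^2=\operatorname{Var}V-k^\top K^{-1}k\ge0$. The Cauchy–Schwarz inequality completes the proof. ∎

We record three consequences.

First, doubling $K$ changes $F$ by $n\log2-\mathcal Q/2$. Every $\Delta$-fit therefore has $\mathcal Q\lesssim1$, and so

$$
|z_j(a)|\lesssim\sigma\delta^{e_j},\qquad|r(a)|\lesssim\bar\tau,\qquad|\hat q-r(a)|+\mathrm{sd}\lesssim\eta.\tag{7}
$$

Second, $\sigma\delta^{\bar e}\ge\eta$ and $\bar\tau\ge\eta$, so every $\theta$ satisfies

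$$
F(\theta)\ge2n\log\eta+\mathcal Q(\theta)-O(1).\tag{8}
$$

Third, there is a criterion for boundedness.

**(B)** *Suppose that for every $a\in I$ we have $r(a)\ne0$, and $z_j(a)\ne0$ for some $j$ with $e_j\ge\bar e$. Then $\inf F>-\infty$.*

Indeed, put $t=\sigma\delta^{\bar e}$. By compactness of $I$, there is $\gamma>0$ depending on $y$ such that $F\ge2N\log t+\gamma/t^2+2\log\bar\tau+\gamma/\bar\tau^2-O(1)$. The right side is bounded below.

## B Proof of Theorem 1

Here $g=x^{-\alpha}$. Put $M_j=\langle g,x^j\rangle/\langle g,g\rangle$ and $\tilde g=\varepsilon^{e_N}D^{-1}[g]$. As $\varepsilon\to0$, the vector $\tilde g$ has a non-zero limit, so $\tilde g^\top\Pi\tilde g\to G>0$. By (5),

$$
M_j=\varepsilon^{e_N-e_j}\frac{(\Pi\tilde g)_j}{\tilde g^\top\Pi\tilde g}\qquad(0\le j\le N).
$$

In particular, the functional $\langle g,\cdot\rangle/\langle g,g\rangle$ stays bounded as $\varepsilon\to0$. We claim that there are numbers $\mu_j$ with

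$$
\varepsilon^{j-\kappa}M_j\to\mu_j\qquad\text{for all integers }0\le j\le\kappa,\tag{9}
$$

and that $\mu\ne0$ for all but at most $n-1$ values of $\alpha$.

If $N<\nu$, then $\kappa=N$ and $\mu_j=(A^{-1})_{jN}[g]_N/G$. In this case $\mu_N\ne0$.

If $N>\nu$, then $\kappa=\nu+\chi\le m$. For $j\in L$, the numerator of $\varepsilon^{j-\kappa}M_j$ is

$$
\varepsilon^{-\chi}(\Pi\tilde g)_j=\sum_{k\in L}\Pi_{jk}\,\varepsilon^{\nu-\chi-k}[g]_k+\big(\varepsilon^{-\chi}\Pi_{LU}[g]_U\big)_j.
$$

This converges, because $\nu-\chi\ge m-1$. There are two subcases.

- If $\vartheta\ge\frac12$, then $\kappa=m$, and (9) also holds for $j=m$ with $G\mu_m=(\Gamma^{-1}[g]_U)_m$.
- If $\vartheta<\frac12$, then $\kappa<m$ and $\nu-\chi=m-1$. Hence $G\mu_{m-1}=(A^{-1})_{m-1,m-1}[g]_{m-1}+(Z[g]_U)_{m-1}$.

In each subcase the right side is a non-zero linear functional, independent of $\alpha$, evaluated at $g$. It has the form $\sum_iv_ix_i^{-\alpha}$ with $(v_i)\ne0$. By the zero count in Appendix A.1, applied in the variable $\exp(\alpha)$, it vanishes for at most $n-1$ values of $\alpha$. This proves the claim.

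Since $(E_p)$ implies $(E_{p'})$ for $p'<p$, we may assume that $p\le\kappa$. Then

$$
\bar q-q^*=h^\alpha\sum_{j<p}c_jh^jM_j+O(h^{\alpha+p}).\tag{10}
$$

By (9), this is $O(h^{\alpha+p})$ whenever $\varepsilon\lesssim h$. With fixed parameters, $\varepsilon\asymp h$ and $v\asymp h^{2\alpha+2e_N}$. Since $2e_N\ge\kappa$, equation (6) gives $\hat q-\bar q=O(v)=o(h^{\alpha+\kappa})$ and $\mathrm{sd}\asymp h^{\alpha+e_N}$. This proves the first assertion.

For the lower bound, take $P(h)=\sum_{0\le j\le\kappa}c_jh^j$ with $c_j=\pm1$ and $c_j\mu_j\ge0$. Whenever $\varepsilon\asymp h$,

$$
\bar q-q^*=h^{\alpha+\kappa}\Big(\sum_{j\le\kappa}|\mu_j|(\varepsilon/h)^{\kappa-j}+o(1)\Big)\asymp h^{\alpha+\kappa}.\tag{11}
$$

This completes the proof. ∎

**The example in Section 3.3.** Let $\psi(r)=e^{-r}$ and $u=(\frac12,0,\dots,0,\frac12)^\top$. Every entry of $\Psi_\varepsilon u$ equals $1-\varepsilon(x_1-x_n)/2+O(\varepsilon^2)$, and $\Psi_\varepsilon^{-1}=O(1/\varepsilon)$ by Lemma 6. Hence $\langle g,1\rangle\to u^\top g>0$ and $M_0\asymp\varepsilon$. For $q=q^*+c_0h^\alpha+O(h^{\alpha+2})$ with $c_0\ne0$, this gives $W\asymp h^{\alpha+1}$.

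## C Proof of Theorem 2

The main step shows that the smallest prior scale $\eta$ of a fit is controlled by the high coordinates of the data. Otherwise a longer length-scale would have a higher likelihood.

**Lemma 8.** *Let $n\ge3$. For any $I$ and any $y$, every $\Delta$-fit satisfies $\eta\lesssim|z_{\ge s}(a)|$.*

*Proof.* For $t\in(0,1)$, define $\theta'$ by

$$
\tau'=\bar\tau,\qquad\sigma'=t^{-(s-1)}\sigma,\qquad\varepsilon'=t\delta,\qquad a'=a.
$$

Then $\delta'=t\delta$. Since $s-1<\bar e\le e_N\le N$, we have $t^N\eta\le\eta'\le\eta$, and hence $\bar\tau\le\bar\tau'\le\sqrt2\,\bar\tau$. For $j<s$ we have $\sigma'\delta'^{e_j}\ge\sigma\delta^{e_j}$. For $j\ge s$ we have $\sigma'\delta'^{e_j}\ge\eta'$. Lemma 7 and (7) now give

$$
-\Delta\le F(\theta')-F(\theta)\le2N(\bar e-s+1)\log t+C+Ct^{-2N}\frac{|z_{\ge s}(a)|^2}{\eta^2},
$$

with $C$ independent of $t$. The coefficient of $\log t$ is positive. Fix $t$ so small that the first two terms on the right sum to at most $-\Delta-1$. The last term is then at least $1$. ∎

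Now take $a=\alpha$. For a polynomial $P$ of degree less than $s$, put $R=y-q^*-(hx)^\alpha P(hx)$. Then $z_{\ge s}(\alpha)=z_{\ge s}(\alpha,R)$ and $r(\alpha)-q^*=r(\alpha,R)$. By (7) and Lemma 8,

$$
W+\mathrm{sd}\lesssim|r(\alpha)-q^*|+\eta\lesssim|R|.
$$

This proves (2).

Suppose next that $F\to-\infty$ along a sequence of parameters. By (8), $\eta\to0$ and $\mathcal Q=O(\log(1/\eta))$. Lemma 7 gives $\hat q\to r(\alpha)$ and $\mathrm{sd}\to0$, so (2) holds in the limit.

Finally, take $q(h)=1+h^{\alpha+s}$. We have $s\le N-1$ and $e_s\ge\bar e$, while $r(\alpha)=1$ and $z_s(\alpha)\ne0$. By (B), $\Delta$-fits exist for every $\Delta>0$, and they have $\mathrm{sd}>0$. With $s+1$ in place of $s$, the right side of (2) is zero. ∎

## D Proof of Theorem 3

### D.1 Two Lemmas

**Lemma 9.** *Let $n\ge3$, $\alpha\in I$ and $q^*c_0\ne0$, and assume $(E_p)$ with $p\ge e_{N-1}$. Then $\Delta$-fits satisfy*

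$$
\sigma\gtrsim h^\alpha,\qquad\tau\gtrsim1,\qquad\varepsilon\lesssim h,\qquad\sigma\varepsilon^\beta\lesssim h^{\alpha+\beta}\ \text{ for each fixed }\beta\ge\bar e.
$$

*Proof.* Uniformly over $a\in I$, we have $r(a)\to q^*$ and $h^{-\alpha}z(a)\to c_0z(a,x^\alpha)$. The latter vector never vanishes, because $x^\alpha$ is not constant. Thus (7) gives $\sigma\gtrsim h^\alpha$ and $\bar\tau\gtrsim1$.

The expansion gives $z_j(\alpha)=O(h^{\alpha+e_j})$ for $j<N$. By Lemma 7, the parameter $\theta_0=(1,h^\alpha,h,\alpha)$ has $F(\theta_0)\le2N\log h^{\alpha+\bar e}+O(1)$. Comparing the fit with $\theta_0$ gives $\sigma\delta^{\bar e}\lesssim h^{\alpha+\bar e}$.

It follows that $\delta\lesssim h$, so $\delta=\varepsilon$, and the last claim follows. In particular $\eta\to0$, whence $\tau\gtrsim1$. ∎

The fitted order might approach $\alpha-k$ for a positive integer $k$, since $x^\alpha=x^{\alpha-k}x^k$. The next lemma controls this possibility.

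**Lemma 10.** *Assume $(E_p)$ with $c_0\ne0$. Let $1\le l\le N-1$, and let $a\to\alpha'$ in $I$ as $h\to0$.*

*(i) If $z_{\ge l}(a)=o(h^\alpha)$, then $\alpha'=\alpha-k$ for an integer $0\le k<l$.*

*(ii) Let $\alpha'=\alpha-k$ for an integer $0\le k<l$. If $l=N-1$, assume also that $k=0$ and $p\le l$. Put*

$$
P_h=\sum_{0\le j<\min\{l-k,\,p\}}c_jh^{\alpha+j}x^{j+k},\qquad R_h=y-q^*-x^{\alpha'}P_h.
$$

*Then*

$$
|r(a)-q^*|+h^\alpha|a-\alpha'|+|R_h|\lesssim|z_{\ge l}(a)|+h^{\alpha+p}.
$$

*Moreover, if $j$ is the least integer in $[l-k,p)$ with $c_j\ne0$, then $|R_h|\asymp h^{\alpha+j}$. If there is no such integer, then $R_h=O(h^{\alpha+p})$.*

*Proof.* The kernel of $z_{\ge l}(\alpha',\cdot)$ is $\mathcal N=\operatorname{span}\{1,x^{\alpha'},\dots,x^{\alpha'+l-1}\}$. In (i), passing to the limit shows that $x^\alpha\in\mathcal N$. Since $l+2\le n$, property (C) gives the conclusion.

For (ii), write

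$$
y=q^*+x^aP_h+c_0h^\alpha(\alpha'-a)\big(x^\alpha\log x+o(1)\big)+R_h.\tag{12}
$$

The map $z_{\ge l}(a,\cdot)$ annihilates the first two terms and converges to $z_{\ge l}(\alpha',\cdot)$.

If the integer $j$ does not exist, then $R_h=O(h^{\alpha+p})$. Also $x^\alpha\log x\notin\mathcal N$, by (C).

If $j$ exists, then $R_h=c_jh^{\alpha+j}(x^{\alpha+j}+o(1))$, and our assumptions force $l+3\le n$. Since $\alpha+j\ge\alpha'+l$, property (C) shows that $x^\alpha\log x$ and $x^{\alpha+j}$ are linearly independent modulo $\mathcal N$.

In either case, applying $z_{\ge l}(a,\cdot)$ to (12) gives the stated bound for $h^\alpha|a-\alpha'|+|R_h|$. Applying $r(a,\cdot)$ to (12) then gives the bound for $r(a)-q^*$. ∎

### D.2 Part (a)

Lemma 9 applies because $\kappa\ge e_{N-1}$. It gives $\varepsilon\lesssim h$, $\tau\gtrsim1$ and $v\lesssim h^{2\alpha+2e_N}$. The upper bound follows from (6), (9) and (10).

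Let $d<0$, and take the example from Appendix B. The index $j=\min\{m,N\}-1$ satisfies $\bar e<e_j=j\le\kappa$ and $|z_j(\alpha)|\asymp h^{\alpha+j}$. The likelihood is bounded, by (B). By (7) and Lemma 9,

$$
h^{\alpha+j}\lesssim\sigma\varepsilon^j\lesssim h^{\alpha+\bar e}\varepsilon^{j-\bar e}.
$$

Thus $\varepsilon\asymp h$, and (11) gives the lower bound. ∎

### D.3 Part (b)

It suffices to prove the bound along subsequences on which $a$ converges, say to $\alpha'$. Note that $e=e_{N-1}\ge\bar e$. Lemma 9 and (7) give

$$
\eta+|z_{N-1}(a)|\lesssim h^{\alpha+e}.
$$

By (7), it remains to show that $r(a)-q^*=O(h^{\alpha+e})$.

Lemma 10(i) gives $\alpha'=\alpha-k$ with $0\le k\le N-2$. Then $z_k(a)\sim c_0h^\alpha$, so $\sigma\varepsilon^{e_k}\gtrsim h^\alpha$. By Lemma 9 this is impossible if $e_k\ge\bar e$. Therefore

$$
k=e_k<\bar e,\qquad\sigma\varepsilon^k\gtrsim h^\alpha.\tag{13}
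$$

If $k=0$, apply Lemma 10(ii) with $l=N-1$ and $p=e$.

If $k\ge1$, then $1\le k<\bar e\le(N-1)/2\le N-2$. We claim that $z_{N-2}(a)=O(h^{\alpha+e})$. When $\nu<N-2$, this follows from (7) and Lemma 9, because $e_{N-2}=e$. Otherwise $e_{N-2}=N-2$. By (13) and Lemma 9, $\varepsilon^{\bar e-1}\le\varepsilon^{\bar e-k}\lesssim h^{\bar e}$. Consequently

$$
|z_{N-2}(a)|\lesssim\sigma\varepsilon^{\bar e}\,\varepsilon^{N-2-\bar e}\lesssim h^{\alpha+(N-3)\bar e/(\bar e-1)}\le h^{\alpha+N-1}\le h^{\alpha+e},
$$

where the third inequality uses $2\bar e\le N-1$. Now apply Lemma 10(ii) with $l=N-2$ and $p=e$. ∎

### D.4 Part (c)

Since $d>0$, we have $s=m$, $N\ge m+1$ and $e_{N-1}=e_N=\nu$. Pass to a subsequence as in part (b). Then $a\to\alpha'=\alpha-k$, with $k<\bar e<m$ by (13).

If $m\ge2$, then $d>0$ implies $m\le N-2$. If $m=1$, then $k=0$. In both cases Lemma 10(ii) applies with $l=p=m$. Together with (7), it gives

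$$
|r(a)-q^*|+h^\alpha|a-\alpha'|+|R_h|\lesssim\eta+h^{\alpha+m}.\tag{14}
$$

By Lemma 9 the right side is $O(h^{\alpha+\nu})=o(h^{\alpha+m-1})$. The last assertion of Lemma 10 therefore forces $R_h=O(h^{\alpha+m})$. Hence $z_{\ge m}(\alpha')=O(h^{\alpha+m})$.

By (7) and (14), it remains to prove that $\eta\lesssim h^{\alpha+m}$. Consider those $h$ for which $\eta\ge h^{\alpha+m}$. The coordinates of a constant vector do not depend on $a$, and $y-q^*=O(h^\alpha)$. Thus (14) gives

$$
|z(a)-z(\alpha')|+|r(a)-r(\alpha')|\lesssim h^\alpha|a-\alpha'|\lesssim\eta.
$$

Replace $a$ by $\alpha'$, keeping $\tau,\sigma,\varepsilon$ unchanged. Every denominator in the expression for $\mathcal Q$ in Lemma 7 is at least $\eta^2$, so $\mathcal Q$ remains bounded. The log-determinant changes by $O(1)$. The new parameter is therefore a $\Delta'$-fit, with $\Delta'$ independent of $h$. Lemma 8 now gives $\eta\lesssim|z_{\ge m}(\alpha')|\lesssim h^{\alpha+m}$. ∎

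**Unbounded likelihood.** Suppose that $\mathcal Q(\theta)=n$ and $F(\theta)\le-1/h$. Then (7) holds, and $F(\theta)\le2N\log h^{\alpha+\bar e}$ for small $h$. These are the only properties of a fit used for the upper bounds, apart from the final paragraph of part (c). That paragraph is not needed, because (8) gives $\eta\lesssim\exp(-1/(2nh))$. This proves the remark in Section 3.4.

## E Proofs for Section 4

### E.1 Proof of Theorem 4

Here $e_{N-1}=e_N=\nu$, and (3) implies $(E_\nu)$.

**Step 1: Localising the order.** Consider any sequence $a\in I$ with $z_{\ge m}(a)=O(h^{\alpha+\nu})$. We claim that $a\to\alpha$. Only the learned case needs proof, and there $m\le N-2$.

By Lemma 10(i), every limit point has the form $\alpha-k$ with $0\le k<m$. Suppose that $k\ge1$, and apply Lemma 10(ii) with $l=m$ and with $\nu$ in place of $p$. It gives $|R_h|\lesssim h^{\alpha+\nu}$. Since $c_{m-1}\ne0$, it also gives $|R_h|\gtrsim h^{\alpha+m-1}$, which is a contradiction.

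Whenever $a\to\alpha$, the vector $f=g\,(y-q^*)$ satisfies

$$
f=\sum_{j<m}c_jh^{\alpha+j}x^j+c\,h^{\alpha+p}\big(x^p+o(1)\big)+c_0h^\alpha(\alpha-a)\big(\log x+o(1)\big).\tag{15}
$$

The last term is absent for known order. Multiplying by $x^a$ and using (C) gives

$$
|z_{\ge m}(a)|\asymp h^{\alpha+p}+h^\alpha|a-\alpha|.\tag{16}
$$

It follows that, for small $h$, no $a\in I$ has $z_{\ge m}(a)=0$. Also $r(a)\to q^*\ne0$ uniformly. By (B), the likelihood is bounded.

**Step 2: Expanding the likelihood.** Introduce the local parameters

$$
u_j=\frac{c_jh^{\alpha+j}}{\sigma\varepsilon^j}\quad(j<m),\qquad w=\frac{c\,h^{\alpha+p}}\eta,\qquad b=\frac{c_0h^\alpha(\alpha-a)}\eta.
$$

Call a sequence of parameters *regular* if $\varepsilon\to0$, $\eta\to0$, $a\to\alpha$, $\tau\gtrsim1$ and $(u,w,b)$ is bounded.

The fits are regular. Indeed, Lemma 9 and (7) give $\varepsilon\lesssim h$, $\tau\gtrsim1$ and $|z_{\ge m}(a)|\lesssim\eta\lesssim h^{\alpha+\nu}$. Step 1 then shows that $a\to\alpha$ and that $w,b$ are bounded. By (15), $z_j(a)=c_jh^{\alpha+j}+O(\eta)$ for $j<m$, so (7) bounds $u$.

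Along any regular sequence, (15) gives, in the blocks $(L,U)$,

$$
\sigma^{-1}D^{-1}[f]=\big(u,\ [wx^p+b\log x]_U\big)+o(1),\qquad\varepsilon^\nu D^{-1}[g]\to\big(0,\ [x^{-\alpha}]_U\big).
$$

By (5), (6) and Lemma 6,

$$
\frac{\hat q-q^*}\eta=\frac{\langle x^{-\alpha},\,wx^p+b\log x\rangle_*}{\|x^{-\alpha}\|_*^2}+o(1),\qquad\frac{\mathrm{sd}}\eta\to\frac1{\|x^{-\alpha}\|_*}.\tag{17}
$$

Here we used $\hat q-\bar q=O(v)=o(\eta)$.

The matrix determinant lemma and the Sherman–Morrison formula give the exact identity

$$
\begin{aligned}
F={}&2a\sum_i\log x_i+2N\log\sigma+\log\big(\langle g,g\rangle\det\Psi_\varepsilon\big)\\
&+\sigma^{-2}\Big(\langle f,f\rangle-\frac{\langle f,g\rangle^2}{\langle g,g\rangle}\Big)+\log(\tau^2+v)+\frac{\bar q^2}{\tau^2+v}.
\end{aligned}
$$

By Lemma 6, $\varepsilon^{-2N\bar e}\langle g,g\rangle\det\Psi_\varepsilon$ has a positive limit. Thus there is a constant $C_0$ such that every regular sequence satisfies

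$$
\begin{aligned}
F={}&C_0+2N\log(\sigma\varepsilon^{\bar e})+u^\top A^{-1}u+H(w,b)+\log\tau^2+(q^*)^2/\tau^2+o(1),\\
H(w,b)={}&\min_\beta\|wx^p+b\log x-\beta x^{-\alpha}\|_*^2.
\end{aligned}\tag{18}
$$

**Step 3: Optimality.** Pass to a subsequence of fits along which $(u,w,b)$ and $\varepsilon/h$ converge. Write $w_\infty$ and $b_\infty$ for the limits of $w$ and $b$.

In the learned case, $\eta/h^\alpha\to0$ and $\alpha$ is interior to $I$. We may therefore change $a$ to give $b$ any prescribed constant value, and the sequence remains regular. Since $\Delta_h\to0$, equation (18) shows that $b_\infty$ minimises $H(w_\infty,\cdot)$. For known order, $b=0$. In both cases,

$$
b_\infty=-B'w_\infty,\qquad H(w_\infty,b_\infty)=w_\infty^2\varrho^2.
$$

We claim that

$$
w_\infty^2\varrho^2=\max\{d,0\}.\tag{19}
$$

Suppose first that $\varepsilon/h$ has a positive limit. Then $\eta\gtrsim h^{\alpha+\nu}$ by Lemma 9. Since $p>\nu$, we get $w_\infty=b_\infty=0$, and (16) gives $z_{\ge m}(a)=o(\eta)$. If $d>0$, then $s=m$ and this contradicts Lemma 8. So $d\le0$, and (19) holds.

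Suppose instead that $\varepsilon/h\to0$. Since $u_{m-1}$ is bounded and $c_{m-1}\ne0$, we have $u_j\to0$ for $j<m-1$. Fix $t>0$ and replace $(\sigma,\varepsilon)$ by $(t^{-(m-1)}\sigma,t\varepsilon)$. The sequence stays regular, the limit of $u$ is unchanged, and $(w,b)$ is multiplied by $t^{-\vartheta}$. Put $\xi=t^{2\vartheta}$ and recall that $N(\bar e-m+1)=\vartheta d$. By (18), the change in $F$ tends to

$$
d\log\xi+(\xi^{-1}-1)\,w_\infty^2\varrho^2.
$$

This must be non-negative for all $\xi>0$, and it vanishes at $\xi=1$. Its derivative there is therefore zero, so $w_\infty^2\varrho^2=d$. In particular $d\ge0$, and (19) holds.

**Step 4: Conclusion.** By (17) and the normal equations for $(B,B')$, we have $(\hat q-q^*)/\eta\to Bw_\infty$. Together with (17) and (19), this gives (4).

If $d>0$, then Step 3 shows that $\ell=h/\varepsilon\to\infty$, and (19) gives $\eta\sim|c|\varrho\,h^{\alpha+p}/\sqrt d$. The three remaining limits follow from (17) and $b_\infty=-B'w_\infty$. None of the stated limits depends on the subsequence, so they hold along the whole sequence. ∎

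### E.2 Proof of Corollary 5 and the Subsequent Remark

Let $\nu=\frac12$, so that $m=1$ and $d=n-2$. Suppose that $\sum_iu_i=0$, and put $\bar u_i=u_1+\dots+u_i$. Plancherel's theorem and summation by parts give

$$
\int\Big|\sum_iu_ie^{\mathrm ix_i\xi}\Big|^2\frac{d\xi}{\xi^2}=2\pi\sum_{i=1}^N\bar u_i^2(x_i-x_{i+1}),\qquad u^\top f=\sum_{i=1}^N\bar u_i(f_i-f_{i+1}).
$$

So $\|f\|_*$ is proportional to the Euclidean norm of the vector with entries $(f_i-f_{i+1})/\sqrt{x_i-x_{i+1}}$.

For $x_i=2^{1-i}$, the vectors associated with $x^{-\alpha}$ and $x^p$ are proportional to $(2^{\beta i})_{i=1}^N$ and $(2^{\gamma i})_{i=1}^N$, where $\beta=\alpha+\frac12$ and $\gamma=\frac12-p$. Let $\rho\in(0,1)$ be the cosine of the angle between these last two vectors. The limit (4) equals $(n-2)/(\rho^{-2}-1)$, which is positive.

With the convex function $\Lambda(t)=\log\sum_{i=1}^N2^{ti}$,

$$
\log\rho^2=2\Lambda(\beta+\gamma)-\Lambda(2\beta)-\Lambda(2\gamma).
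$$

For $\gamma<\beta$, this is non-increasing in $\beta$ and non-decreasing in $\gamma$. Over $\alpha,p\ge1$ it is therefore largest at $\alpha=p=1$. There, summing the geometric series gives $\rho^{-2}=\frac27(2^N+1+2^{-N})$, which yields the stated fraction. The fraction equals $2$ at $n=3$. For $n\ge4$ it is at most $2$, because $7(n-2)\le2(2^n-5)$. ∎

For the remark, take $n=4$ and $\alpha=p=1$. The limit (4) is unchanged when any of the vectors associated with $x^{-1}$, $\log x$ and $x$ is rescaled. We may take them to be

$$
(1,\,2\sqrt2,\,8),\qquad(1,\,\sqrt2,\,2),\qquad(1,\,1/\sqrt2,\,1/2).
$$

The normal equations are $73B+21B'=7$ and $21B+7B'=3$. They give $B=-1/5$, $B'=36/35$ and $\varrho^2=9/140$. With $d=2$, the limit is $2\cdot\frac1{25}\cdot73\cdot\frac{140}9=\frac{4088}{45}$.
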